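\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\val}{val}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\xr}{x_{\mathrm r}}
\newcommand{\xh}{x_{\mathrm h}}
\newcommand{\gs}{\gamma_*}
\newcommand{\hH}{\widehat H}
\begin{document}

\title{A Bahadur--Rao Theorem for Partially Observable Semi-Markov Games with Risk Probability Criteria}
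\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the value of a zero-sum partially observable semi-Markov game under the risk probability criterion decays when the horizon $T$ grows and the goal is $\rho T$. The state and action spaces are finite, and the sojourn times and transition densities are bounded above and away from zero. In the large deviation range of $\rho$, the decay rate $I(\rho)$ is the Legendre transform of the risk-sensitive value. Suppose also that some observed state resets the unobserved component, and that the reward in some observed state depends on that component under every action pair. Then, for almost every $\rho$ in this range, the value has the exact order $T^{-1/2}e^{-TI(\rho)}$, and player 1 attains this order with a stationary policy based on a finite-dimensional filter. Under further non-lattice and nondegeneracy conditions we find the asymptotic constant. It depends separately on the variance that the players observe and the variance that they do not. Examples show that the order can be wrong without either the reset or the hidden reward.
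\end{abstract}

\section{Introduction}\label{sec1}
Two criteria are commonly used to describe risk in stochastic games. The exponential criterion leads to a multiplicative Shapley equation and is comparatively easy to analyze. The probability criterion, which is the chance that the accumulated reward does not exceed a goal, is easier to interpret, but the remaining goal has to be added to the state.

Partial observation widens this difference. With finitely many unobserved states, the exponential criterion has a finite-dimensional information state \citep{fh}. A general criterion calls for the joint conditional law of the unobserved state and the accumulated reward \citep{br,bs}. \citet{wxy} use such a law to prove that finite-horizon partially observable semi-Markov games (POSMGs) with the risk probability criterion have a value and a Nash equilibrium. Later papers treat partially observable stopping games \citep{bbps} and approximations of stopping games \citep{wggz}. The Shapley equation of \citet{wxy} is posed on a space of measures. It does not tell us how large the risk is, or how much is lost by a policy designed for the exponential criterion.

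Without control, the size of the risk is given by the theorem of \citet{bahadur}. The probability that a sum of $T$ independent, identically distributed, non-lattice rewards stays below $\rho T$, with $\rho$ below the mean, is asymptotic to
\begin{equation}\label{classical}
\frac{e^{-TI(\rho)}}{\gs\sqrt{2\pi H''T}} .
\end{equation}
Here $I$ is the Legendre transform of the logarithmic Laplace transform $H$, and $H''$ is evaluated at the dual point $\gs$. See \citet{km} for Markov chains. With control, the closest results known to us identify the exponential rate through duality with a risk-sensitive problem. They concern investment models driven by Brownian motion \citep{pham,hns,nagai12}, including versions with partial information \citep{nagai11,watanabe} and with model uncertainty \citep{nagai15}. There is no general reason for the factor $T^{-1/2}$ to survive, because players can steer the reward toward the goal or away from it. Indeed, local probabilities of controlled martingales decay with anomalous powers \citep{az}.

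This paper proves a Bahadur--Rao theorem for POSMGs. We take finite state and action spaces, with sojourn times and transition densities bounded above and away from zero. Let $H$ now be the growth rate of the value under the exponential criterion; we do not assume that it is convex. For $\rho$ in the large deviation range we obtain three results. First, the decay rate of the value is the Legendre transform $I(\rho)$ of $H$ (Theorem~\ref{thm1}). Second, suppose that one observed state resets the unobserved component, and that the reward in one observed state is hidden. Then the value has the order $T^{-1/2}e^{-TI(\rho)}$ for almost every $\rho$ (Theorem~\ref{thm2}). This needs no smoothness of $H$ and no uniqueness of optimal actions. It also shows that player 1 loses only a constant factor by discarding the measure-valued state and using a stationary risk-sensitive policy. Third, under additional non-lattice and nondegeneracy conditions, we find the constant (Theorem~\ref{thm3}). Apart from a factor supplied by the exponential criterion, it is obtained from \eqref{classical} by the replacement
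\[
\frac1{\sqrt{H''}}\quad\longrightarrow\quad \frac1{\sqrt v}\Big(\frac{v}{H''}\Big)^{\sigma^2/(2(H''-v))} ,
\]
where $\sigma^2$ and $v$ are the observed and the hidden variance of the reward per unit time under a tilted equilibrium law. Without control, $H''=\sigma^2+v$ and the two expressions agree. In a game they need not agree.

The main difficulty is the lower bound. We let player 2 revise the risk parameter at every decision epoch, by minimizing the conditional logarithmic Laplace transform of the remaining goal plus a convex term for the remaining time. This is the follow-the-regularized-leader rule of online learning \citep{cl}. A revision costs the reciprocal of the curvature of the minimized function. The curvature due to the remaining time vanishes at the deadline, but the hidden rewards replace it, so that the total cost stays bounded. For the constant we compare the value with sub- and supersolutions, as \citet{az} do for martingales, and we use a multistage form of the perturbation formula of \citet{mills}.

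Section~\ref{sec2} describes the model, and Section~\ref{sec3} collects estimates for the exponential criterion and for the filter. Section~\ref{sec4} gives the decay rate and the order of the value. Section~\ref{sec5} gives the constant. Section~\ref{sec6} computes an example and shows that neither structural hypothesis of Theorem~\ref{thm2} can be dropped. Section~\ref{sec7} concludes.

\section{Partially Observable Semi-Markov Games}\label{sec2}
We write $|m|$ for the sum of the entries of a nonnegative vector, $\osc$ for the maximum minus the minimum, and $\val$ for the value of a matrix game in which player 1 chooses the row and minimizes. The relation $f\asymp g$ means $cg\le f\le Cg$.

We use the model of \citet{wxy} with finite spaces,
\[
\{E_X\times E_Y,\ A(x),\ B(x),\ Q,\ Q_0,\ r\}.
\]
$\bullet$ $E_X$ and $E_Y$ are the finite sets of observed and unobserved states.\\
$\bullet$ $A(x)$ and $B(x)$ are the finite action sets of players 1 and 2.\\
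$\bullet$ $Q(d\theta,x',y'\mid x,y,a,b)$ is the joint law of the sojourn time and the next state.\\
$\bullet$ $Q_0$ is the law of the initial unobserved state.\\
$\bullet$ $r(x,y,a,b)\ge0$ is the rate at which player 1 is paid during a sojourn.

\noindent
At each jump the players choose actions simultaneously. Their randomized policies may depend on all observed states, sojourn times and past actions. The following assumption is in force throughout. In discrete time it says that all transition probabilities are positive.

\begin{assumption}\label{a1}
There are $0<\theta_-\le\theta_+<\infty$, $\delta\in(0,1)$ and a stochastic kernel $P(d\theta,x'\mid x,a,b)$ on $[\theta_-,\theta_+]\times E_X$, giving every $x'$ positive probability, such that
\[
Q(d\theta,x',y'\mid x,y,a,b)=q(\theta,x',y'\mid x,y,a,b)\,P(d\theta,x'\mid x,a,b),\qquad \delta\le q\le1/\delta .
\]
\end{assumption}

Let $R_t$ be the reward accumulated up to time $t$. For a finite measure $\mu$ on $E_Y\times\R$ with bounded support, a nonzero vector $m\in\R_+^{E_Y}$ and $\gamma\ge0$, let $V(t,x,\mu)$ and $W_\gamma(t,x,m)$ be the values of the games in which player 1 minimizes, respectively,
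\[
\int\PP^{\pi^1,\pi^2}_{x,y}(R_t\le\lambda)\,\mu(dy,d\lambda)
\qquad\text{and}\qquad
\sum_y m(y)\,\E^{\pi^1,\pi^2}_{x,y}\big[e^{-\gamma R_t}\big].
\]
Both are monotone and positively homogeneous in the last argument. We fix an initial observed state $x_0$ and study
\[
V_T(\rho):=V(T,x_0,Q_0\otimes\delta_{\rho T}).
\]

For an observed transition $e=(x,a,b,\theta,x')$ put
\[
q_e(y,y')=q(\theta,x',y'\mid x,y,a,b),\quad r_e(y)=r(x,y,a,b)\theta,\quad M_e^\gamma(y,y')=e^{-\gamma r_e(y)}q_e(y,y').
\]
The unnormalized filter of the unobserved state and the remaining goal is updated by
\[
\mu_e(y',D)=\sum_yq_e(y,y')\,\mu(y,D+r_e(y)).
\]
The row vector $\mu^\gamma(y)=\int e^{\gamma\lambda}\mu(y,d\lambda)$ then satisfies $\mu_e^\gamma=\mu^\gamma M_e^\gamma$. The number of decision epochs is bounded, so the values exist by backward induction, and for $t\ge\theta_+$,
\begin{equation}\label{shapley}
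V(t,x,\mu)=\val_{a,b}\int V(t-\theta,x',\mu_e)\,dP,\qquad
W_\gamma(t,x,m)=\val_{a,b}\int W_\gamma(t-\theta,x',mM^\gamma_e)\,dP .
\end{equation}
Here and below $dP$ stands for $P(d\theta,x'\mid x,a,b)$. The first equation is the Shapley equation of \citet[Theorem 3]{wxy} in unnormalized form.

An observed history $i=e_1\cdots e_n$ determines the remaining time $t_i$, the observed state $x_i$ and the filter $\mu_i$. At the empty history $\emptyset$ these are $T$, $x_0$ and $Q_0\otimes\delta_{\rho T}$. We write $V(i)=V(t_i,x_i,\mu_i)$ and
\[
L_i(\gamma)=\log|\mu_i^\gamma|,\qquad m_i^\gamma=\mu_i^\gamma/|\mu_i^\gamma|,\qquad
\cS\Psi(i)=\val_{a,b}\int\Psi(ie)\,dP .
\]
The operator $\cS$ is monotone and positively homogeneous, and $V(i)=\cS V(i)$ if $t_i\ge\theta_+$. Backward induction therefore gives the following \emph{comparison principle}. Stop the history by any rule, at the latest when $t_i<\theta_+$. If $\Psi\le\cS\Psi$ before stopping and $V\ge\kappa\Psi$ on stopping, then $V(\emptyset)\ge\kappa\Psi(\emptyset)$. The same holds with the inequalities reversed, and with several steps of $\cS$ taken at once.

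The next two assumptions are used only where stated.

\begin{assumption}[Visible renewal]\label{a2}
There are $\xr\in E_X$ and a probability vector $\nu$ on $E_Y$ such that every row of $q_e$ is proportional to $\nu$ whenever $e$ ends at $\xr$.
\end{assumption}

\begin{assumption}[Hidden reward]\label{a3}
There is $\xh\in E_X$ such that $y\mapsto r(\xh,y,a,b)$ is nonconstant for all $a$ and $b$.
\end{assumption}

In a maintenance model, $\xr$ may record that the machine has been replaced. A reset condition of a related kind is used for expected payoffs by \citet{clsz}.

Positive constants $c,C$ may change from line to line. They may depend on the model, on $\rho$ and on a bounded interval $[0,\Gamma]$ in which $\gamma$ varies, but not on $T$, on the history or on $\gamma\in[0,\Gamma]$.

\section{Preliminaries}\label{sec3}
We begin by writing the ratio of the values of two matrix games as an expectation.

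\begin{lemma}\label{avg}
Let $f,h$ be bounded Borel functions of the transition from $x$, with $\inf f>0$ and $h\ge0$. Then
\[
\val\int fh\,dP=\Big(\val\int f\,dP\Big)\,\E^{\QQ}h ,
\]
where $\QQ$ is a convex combination of two probability laws proportional to $\alpha(a)\beta(b)f(e)\,dP$. In each of these laws, each of the mixed actions $\alpha,\beta$ is optimal in one of the two matrix games.
\end{lemma}
\begin{proof}
Let $\mathbf A$ and $\mathbf B$ be the matrices of $f$ and $fh$, with optimal pairs $(\alpha,\beta)$ and $(\alpha',\beta')$. Then
\[
\frac{\alpha'\mathbf B\beta}{\alpha'\mathbf A\beta}\le\frac{\val\mathbf B}{\val\mathbf A}\le\frac{\alpha\mathbf B\beta'}{\alpha\mathbf A\beta'} ,
\]
and the outer terms are the expectations of $h$ under two such laws.
\end{proof}

Optimal mixed actions can be chosen as Borel functions of the matrix, so $\QQ$ can be chosen measurably in any parameter. We shall always have $\sup f\le C\inf f$, and hence
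\begin{equation}\label{doeblin}
\QQ(\,\cdot\mid a,b)\ge c\,P(\,\cdot\mid x,a,b),\qquad \QQ(x'\mid a,b)\ge c\quad\text{for every }x'.
\end{equation}

\begin{lemma}\label{eigen}
(a) There is a Lipschitz function $H$ on $\R_+$, with $H(0)=0$ and $H(\gamma)/\gamma$ nondecreasing, such that $W_\gamma(t,x,m)\asymp|m|e^{tH(\gamma)}$.\\
(b) There is a function $\varphi_\gamma(x,m)\asymp|m|$, monotone and positively homogeneous in $m$, with
\begin{equation}\label{eig}
\varphi_\gamma(x,m)=\val_{a,b}\int e^{-H(\gamma)\theta}\varphi_\gamma(x',mM_e^\gamma)\,dP .
\end{equation}
(c) Under Assumption~\ref{a2}, normalize $\varphi_\gamma(\xr,\nu)=1$. Then $\log\varphi_\gamma(x,m)$ is Lipschitz in $\gamma\in[0,\Gamma]$, uniformly in $(x,m)$.
\end{lemma}
\begin{proof}
(a) Let $w(t)=\sum_xW_\gamma(t,x,\mathbf 1)$. Changing the horizon by at most $\theta_+$ changes $W_\gamma$ by a bounded factor, and $mM_e^\gamma\asymp|m|\mathbf1$. Every $x'$ has positive probability, so \eqref{shapley} gives $W_\gamma(t,x,m)\asymp|m|w(t)$ for $t\ge\theta_+$. This is also clear for $t<\theta_+$.

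As functions of $(t,x,m)$, both $W_\gamma(t+s,x,m)$ and $w(s)W_\gamma(t,x,m)$ satisfy \eqref{shapley}. They are comparable for $t<\theta_+$, and hence for all $t$. Thus $w(t+s)\asymp w(t)w(s)$. The subadditive lemma, applied to $C\pm\log w$, gives $w(t)\asymp e^{tH(\gamma)}$. The Lipschitz property follows from $0\le R_t\le t\max r$, and the monotonicity from Jensen's inequality.

(b) Let $\mathcal R$ be the operator on the right of \eqref{eig}, and put $\varphi^0=\limsup_{t\to\infty}e^{-tH(\gamma)}W_\gamma(t,\cdot)$. Fatou's lemma gives $\varphi^0\le\mathcal R\varphi^0$. We have $\varphi^0\le Ce^{-tH(\gamma)}W_\gamma(t,\cdot)$ for all $t$, so $\mathcal R^n\varphi^0$ obeys the same bound for $t\ge n\theta_+$. Hence $\mathcal R^n\varphi^0$ increases to a fixed point with the required properties.

(c) Put $\epsilon=|\gamma-\gamma'|$ and $d=\sup\log(\varphi_\gamma/\varphi_{\gamma'})\in[0,C]$. By monotonicity and homogeneity,
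\[
\varphi_\gamma(x,m)\le e^{C\epsilon}\val\int e^{-H(\gamma')\theta}\varphi_\gamma(x',mM_e^{\gamma'})\,dP .
\]
The ratio $\varphi_\gamma/\varphi_{\gamma'}$ at $(x',mM_e^{\gamma'})$ equals $1$ when $x'=\xr$. Lemma~\ref{avg} and \eqref{doeblin} give $e^d\le e^{C\epsilon}(c+(1-c)e^d)$. Thus $1-e^{-d}\le C\epsilon$, and so $d\le C\epsilon$. Now exchange $\gamma$ and $\gamma'$.
\end{proof}

Define $Z_\gamma(i)=e^{t_iH(\gamma)}\varphi_\gamma(x_i,\mu_i^\gamma)$. Lemma~\ref{eigen} and the inequality $\II_{\{R\le\lambda\}}\le e^{\gamma(\lambda-R)}$ give
\begin{equation}\label{Z}
\cS Z_\gamma=Z_\gamma,\qquad Z_\gamma(ie)\asymp Z_\gamma(i)\asymp e^{L_i(\gamma)+t_iH(\gamma)},\qquad V(i)\le CZ_\gamma(i).
\end{equation}
Put
\[
I(\rho)=\sup_{\gamma\ge0}\{-\gamma\rho-H(\gamma)\},\qquad
\rho_-=\inf_{\gamma>0}\frac{-H(\gamma)}\gamma,\qquad \rho_+=\sup_{\gamma>0}\frac{-H(\gamma)}\gamma .
\]
We have $I=\infty$ below $\rho_-$ and $I=0$ above $\rho_+$, and we call $(\rho_-,\rho_+)$ the \emph{large deviation range}. For $\rho$ in this range, $\gamma\rho+H(\gamma)$ takes a negative value and grows at least linearly at infinity. It therefore has a minimizer $\gs>0$. We always write
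\[
p=\gamma-\gs,\qquad g(p)=H(\gs+p)-H(\gs)+\rho p\ \ge0 .
\]

\begin{definition}
A number $\rho\in(\rho_-,\rho_+)$ is \emph{regular} if the minimizer $\gs$ is unique and $\liminf_{p\to0}g(p)/p^2>0$.
\end{definition}

\begin{lemma}\label{reg}
Almost every $\rho\in(\rho_-,\rho_+)$ is regular.
\end{lemma}
\begin{proof}
The convex function $I$ has a second order expansion at almost every $\rho$. At such a point every minimizer equals $-I'(\rho)$, and $I(\rho+u)\le I(\rho)-\gs u+Cu^2$ for small $u$. Since $H(\gamma)\ge-\gamma(\rho+u)-I(\rho+u)$, we obtain $g(p)\ge-pu-Cu^2$. Take $u=-p/(2C)$.
\end{proof}

We next study the filter. For $i=e_1\cdots e_n$, let $\widetilde\PP$ be the law of $(Y_0,\dots,Y_n)$ proportional to $Q_0(y_0)\prod_lM^\gamma_{e_l}(y_{l-1},y_l)$. Under $\widetilde\PP$, the remaining goal $\Lambda=\rho T-\sum_lr_{e_l}(Y_{l-1})$ has law $e^{\gamma\lambda-L_i(\gamma)}\mu_i(E_Y,d\lambda)$, with mean $L_i'(\gamma)$ and variance $L_i''(\gamma)$. Let $d_i$ be the number of $l\in\{1,\dots,n-1\}$ for which $r_{e_{l+1}}$ is nonconstant.

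\begin{lemma}\label{filter}
(a) The first three derivatives in $\gamma$ of $L_{ie}-L_i$, and of the finite entries of $\log m_i^\gamma$, are bounded by $C$.\\
(b) $c\,d_i\le L_i''\le C(1+d_i)$.\\
(c) There is a constant $K$ such that
\[
\sup_u\widetilde\PP(u\le\Lambda\le u+1)\le\frac C{\sqrt{1+d_i}},\qquad
\widetilde\PP(|\Lambda-L_i'(\gamma)|\le K)\ge\frac c{\sqrt{1+d_i}} .
\]
\end{lemma}
\begin{proof}
(a) Let $\xi_i=\log\mu_i^\gamma$, restricted to the support of $Q_0$ when $i=\emptyset$. Then $\xi_{ie}=\Xi_e(\xi_i-\gamma r_e)$, where $\Xi_e(\xi)(y')=\log\sum_ye^{\xi(y)}q_e(y,y')$. The Jacobian of $\Xi_e$ is a stochastic matrix whose rows all dominate $\delta^2e^\xi/|e^\xi|$. It therefore contracts oscillations by the factor $1-\delta^2$. The higher derivatives of $\Xi_e$ are joint cumulants, so they are bounded by a constant times the product of the oscillations of their arguments. By induction on $k\le 3$,
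\[
\osc\partial_\gamma^k\xi_{ie}\le(1-\delta^2)\osc\partial_\gamma^k\xi_i+C ,
\]
and these oscillations are bounded. The claim follows, because $\log m_i^\gamma=\xi_i-\log|e^{\xi_i}|$ and $L_{ie}-L_i=\log|m_i^\gamma M_e^\gamma|$.

(b) Under $\widetilde\PP$, the sequence $(Y_l)$ is a Markov chain with all transition probabilities at least $c$. The covariance of $f(Y_l)$ and $f'(Y_{l+k})$ is therefore at most $(1-c)^k\osc f\,\osc f'$ in absolute value. This gives the upper bound.

Among the indices counted by $d_i$, select at least $d_i/2$ of the same parity, and condition on all the other $Y_l$. The selected variables become independent, and each takes every value with probability at least $c$. So $\Lambda$ is conditionally a constant plus between $d_i/2$ and $d_i$ independent, uniformly bounded terms with variances in $[c,C]$. This gives the lower bound.

(c) The first estimate follows from the Berry--Esseen inequality under the same conditioning. By (b) and Chebyshev's inequality, the conditional mean is within $C\sqrt{1+d_i}$ of $L_i'(\gamma)$ with probability at least $1/2$. On that event, for $1\le K\le\sqrt{d_i}$, the Berry--Esseen inequality gives the interval of radius $K$ about $L_i'(\gamma)$ conditional probability at least $(cK-C)/\sqrt{d_i}$. Fix $K$ with $cK\ge2C$. If $d_i<K^2$, the variance is bounded, and Chebyshev's inequality gives the result after $K$ is enlarged.
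\end{proof}

Summing the first estimate in (c) over unit intervals, we get, for $\gamma$ bounded away from $0$,
\begin{equation}\label{tail}
\mu_i(E_Y\times\R_+)=e^{L_i(\gamma)}\,\widetilde\E\big[e^{-\gamma\Lambda}\II_{\{\Lambda\ge0\}}\big]\le Ce^{L_i(\gamma)}/\sqrt{1+d_i}.
\end{equation}

The last lemma is the usual stability estimate for regularized minimizers. A function $G$ is \emph{$s$-convex} if $G(\gamma)-s\gamma^2/2$ is convex.

\begin{lemma}\label{stab}
On a compact interval let $F=G+\ell_0$, where $G$ is continuous and $s$-convex with $s>0$. Let $\ell_0$ and $\ell$ be $K$-Lipschitz. If $\hat\gamma$ minimizes $F$ and $\hat\gamma'$ minimizes $F+\ell$, then
\[
|\hat\gamma'-\hat\gamma|\le6K/s,\qquad 0\le(F+\ell)(\hat\gamma)-\min(F+\ell)\le6K^2/s .
\]
\end{lemma}
\begin{proof}
If $\bar\gamma$ minimizes $G$, then $G(\gamma)\ge G(\bar\gamma)+s(\gamma-\bar\gamma)^2/2$. Hence $|\hat\gamma-\bar\gamma|\le2K/s$ and $|\hat\gamma'-\bar\gamma|\le4K/s$. Finally, $F(\hat\gamma')\ge F(\hat\gamma)$ and $\ell(\hat\gamma')\ge\ell(\hat\gamma)-6K^2/s$.
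\end{proof}

\section{Decay Rate and Order of the Value}\label{sec4}
Our subsolutions are built from a convex minorant of $H$. It is chosen so that the value can be bounded directly when little time is left, and also when the risk parameter becomes large.

\begin{lemma}\label{minor}
Let $\rho$ be regular and $0<c_0<\liminf_{p\to0}2g(p)/p^2$. There are $\Gamma>\gs+2$, $t_*\ge1$ and a continuously differentiable, $c$-convex function $\hH$ on $[0,\Gamma]$ with the following properties.\\
(a) $\hH\le H-cp^2$ on $[0,\Gamma]$, and $\hH(\gamma)=H(\gs)-\rho p+c_0p^2/2$ near $\gs$.\\
(b) Let $G_i=L_i+t_i\hH$, and let $\gamma_i$ be its minimizer on $[0,\Gamma]$. If $t_i\ge t_*$ and $\gamma_i<\Gamma$, then
\[
V(i)\ge c\,T^{-1/2}\exp\big(G_i(\gamma_i)-Ct_i\,\II_{\{\gamma_i<\Gamma-1\}}\big).
\]
\end{lemma}
\begin{proof}
Choose $\gamma^0>0$ with $\rho_0:=-H(\gamma^0)/\gamma^0<\rho$. Fix $\rho_0<\rho_1<\rho_2<\rho$ and put $C_1=\gamma^0\rho_0$. For $R\ge0$ and $\lambda\ge\rho_1t$ we have $\II_{\{R\le\lambda\}}\ge e^{-\gamma^0R}-e^{-\gamma^0\rho_1t}$. By Lemma~\ref{eigen}(a), for all large $t$,
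\begin{equation}\label{crude}
V(t,x,\mu)\ge c\,e^{-C_1t}\mu\big(E_Y\times[\rho_1t,\infty)\big).
\end{equation}

There are $c_0'>c_0$ and $p_1>0$ such that $g(p)\ge c_0'p^2/2$ for $|p|\le p_1$. By uniqueness of $\gs$ and linear growth, we may choose $0<\epsilon\le\min\{c_0,(\rho-\rho_2)/2\}$ with $g(p)\ge4\epsilon|p|$ for $|p|\ge p_1$. Define $\hat g$ by $\hat g(0)=\hat g'(0)=0$ and
\[
\hat g''(p)=c_0\ \text{ for }|p|<\epsilon/c_0,\qquad \hat g''(p)=\epsilon/\Gamma\ \text{ otherwise},
\]
and let $\hH(\gamma)=H(\gs)-\rho p+\hat g(p)$. On $[0,\Gamma]$ we have $|\hat g'|\le2\epsilon$ and $\hat g\le c_0p^2/2$. Thus $\hat g\le\max\{c_0/c_0',1/2\}\,g$, which proves (a), and also $\hH'\le-\rho_2$. For $p\ge0$,
\[
\gamma\hH'(\gamma)-\hH(\gamma)=I(\rho)+\gamma\hat g'(p)-\hat g(p)\ge p\hat g'(p)-\hat g(p)\ge\epsilon p^2/(2\Gamma).
\]
Fix $\Gamma$ so large that this is at least $C_1$ on $[\Gamma-1,\Gamma]$.

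If $\gamma_i<\Gamma$, then $G_i'(\gamma_i)\ge0$ and $\gamma_iG_i'(\gamma_i)=0$. In particular $L_i'(\gamma_i)\ge\rho_2t_i\ge\rho_1t_i+K$ when $t_i$ is large. Since $d_i\le T/\theta_-$, Lemma~\ref{filter}(c) yields
\begin{align*}
\mu_i\big(E_Y\times[\rho_1t_i,\infty)\big)&\ge cT^{-1/2}\exp\big(L_i(\gamma_i)-\gamma_iL_i'(\gamma_i)\big)\\
&=cT^{-1/2}\exp\big(G_i(\gamma_i)+t_i[\gamma_i\hH'(\gamma_i)-\hH(\gamma_i)]\big).
\end{align*}
Together with \eqref{crude}, this proves (b).
\end{proof}

Note that $\gamma_\emptyset=\gs$ and $G_\emptyset(\gs)=-TI(\rho)$. By Lemmas~\ref{filter}(a) and \ref{stab}, $|\gamma_{ie}-\gamma_i|\le C/t_i$. We enlarge $t_*$ so that this is less than $1$ for $t_i\ge t_*$. A history stopped as soon as $\gamma_i\ge\Gamma-1$ then still has $\gamma_i<\Gamma$.

\begin{theorem}\label{thm1}
Under Assumption~\ref{a1}, $\lim_{T\to\infty}T^{-1}\log V_T(\rho)=-I(\rho)$ for every $\rho\in(\rho_-,\rho_+)$.
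\end{theorem}
\begin{proof}
By \eqref{Z}, $V_T(\rho)\le CZ_{\gs}(\emptyset)\le Ce^{-TI(\rho)}$.

For the lower bound let $\rho$ be regular, and put $\Phi(i)=e^{G_i(\gamma_i)}$. Stop when $t_i\le T^{2/3}$ or $\gamma_i\ge\Gamma-1$. On stopping, $V\ge e^{-CT^{2/3}}\Phi$ by Lemma~\ref{minor}. Let $i$ be unstopped, and let $j$ extend it by $\lceil T^{1/3}\rceil$ transitions, or fewer if stopping occurs. The function $G_i$ is $cT^{2/3}$-convex, and $G_j-G_i$ is $CT^{1/3}$-Lipschitz. Lemma~\ref{stab}, the inequality $\hH\le H$ and \eqref{Z} give
\[
\Phi(j)\ge c\,e^{G_j(\gamma_i)}\ge c\,\Phi(i)\,Z_{\gamma_i}(j)/Z_{\gamma_i}(i).
\]
Since $\cS Z_{\gamma_i}=Z_{\gamma_i}$, the game from $i$ with terminal payoff $\Phi(j)$ has value at least $c\Phi(i)$. There are at most $CT^{2/3}$ such stretches before stopping. Hence $V_T(\rho)\ge e^{-TI(\rho)-CT^{2/3}}$.

The regular points are dense, $V_T$ is nondecreasing in $\rho$, and $I$ is continuous on $(\rho_-,\rho_+)$. The limit therefore holds on the whole interval.
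\end{proof}

Let $\pi^1_*$ be the stationary policy that plays, at the history $i$, an optimal mixed action of player 1 in \eqref{eig} with $\gamma=\gs$ and $(x,m)=(x_i,m_i^{\gs})$. It uses neither the remaining time nor the conditional law of the remaining goal.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{a1} and \ref{a3} hold, and let $\rho\in(\rho_-,\rho_+)$.\\
(a) For all large $T$,
\[
V_T(\rho)\le\sup_{\pi^2}\PP^{\pi^1_*,\pi^2}(R_T\le\rho T)\le C\,T^{-1/2}e^{-TI(\rho)} .
\]
(b) If Assumption~\ref{a2} also holds, then for every regular $\rho$, and hence for almost every $\rho$,
\[
V_T(\rho)\asymp T^{-1/2}e^{-TI(\rho)}\qquad\text{as }T\to\infty .
\]
In particular, $\pi^1_*$ is then optimal up to a constant factor.
\end{theorem}
\begin{proof}
Let $k_i$ be the number of transitions of $i$ that end at $\xh$, so that $d_i\ge k_i-1$. Put $J_i=J_0+k_i+c_1t_i$ and $\Delta=J_{ie}-J_i=\II_{\{x'=\xh\}}-c_1\theta$. Let $\QQ$ be any mixture over $(a,b)$ of the laws proportional to $Z_\gamma(ie)\,dP$. By \eqref{doeblin}, we can fix $c_1>0$ so small that $|\Delta|\le1$ and $\E^\QQ\Delta\ge c$ for all such $\QQ$. Since
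\[
\frac1{J+\Delta}\le\frac1J-\frac1{J^2}\Big(\Delta-\frac1{J-1}\Big),
\]
we can then fix $J_0$ so large that, whenever $t_i\ge\theta_+$,
\begin{equation}\label{J}
\E^\QQ[J_{ie}^{-1}]\le J_i^{-1},\qquad\text{and hence}\qquad \E^\QQ[J_{ie}^{-1/2}]\le J_i^{-1/2}.
\end{equation}

(a) Fix $\pi^2$. Let $\E^P$ refer to the process in which the actions follow $(\pi^1_*,\pi^2)$ and $(\theta,x')$ is drawn from $P$. By \eqref{J} and the definition of $\pi^1_*$, the process $\Psi(i)=Z_{\gs}(i)J_i^{-1/2}$ is a supermartingale up to the first history with $t_i<\theta_+$. At that history $J_i\le C(1+d_i)$. As $r\ge0$, the event $\{R_T\le\rho T\}$ requires the remaining goal to be nonnegative there. By \eqref{tail},
\[
\PP^{\pi^1_*,\pi^2}(R_T\le\rho T)\le\E^P\big[\mu_i(E_Y\times\R_+)\big]\le C\,\E^P\Psi(i)\le C\,\Psi(\emptyset)\le CT^{-1/2}e^{-TI(\rho)} .
\]

(b) With $G_i$ as in Lemma~\ref{minor}, define on $[0,\Gamma]$
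\[
F_i(\gamma)=G_i(\gamma)+\log\varphi_\gamma(x_i,m_i^\gamma)=\log Z_\gamma(i)-t_i(H-\hH)(\gamma).
\]
Since $\varphi_\gamma$ is monotone and homogeneous, $\log\varphi_\gamma(x,m)$ is $1$-Lipschitz in $\log m$ for the supremum norm. By Lemmas~\ref{eigen} and \ref{filter}(a), $F_i-G_i$ is therefore bounded and $C$-Lipschitz, and $F_{ie}-F_i$ is $C$-Lipschitz. By Lemma~\ref{filter}(b), $G_i$ is $c(d_i+t_i)$-convex, and so it is $cJ_i$-convex for $t_i\ge1$. If $\hat\gamma$ minimizes $F_i$, Lemma~\ref{stab} and $\hH\le H$ give
\begin{equation}\label{loss}
\min F_{ie}-\min F_i\ge\log\frac{Z_{\hat\gamma}(ie)}{Z_{\hat\gamma}(i)}-\frac{C_2}{J_i}
\end{equation}
for a constant $C_2$. Put
\[
\Psi(i)=\exp\big(\min F_i-C_3t_i/J_i\big),\qquad C_3=2C_2/\theta_- .
\]
By \eqref{loss}, Lemma~\ref{avg} with $f=Z_{\hat\gamma}(ie)$, Jensen's inequality and \eqref{J},
\[
\log\frac{\cS\Psi(i)}{\Psi(i)}\ge-\frac{C_2}{J_i}+C_3\,\E^\QQ\Big[\frac\theta{J_{ie}}+t_i\Big(\frac1{J_i}-\frac1{J_{ie}}\Big)\Big]\ge-\frac{C_2}{J_i}+\frac{C_3\theta_-}{2J_i}=0 .
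\]
Stop when $t_i\le t_*+\theta_+$ or $\gamma_i\ge\Gamma-1$. On stopping, $V\ge cT^{-1/2}\Psi$ by Lemma~\ref{minor}(b). Moreover $T/J_\emptyset\le1/c_1$, so $\Psi(\emptyset)\ge ce^{-TI(\rho)}$. The comparison principle gives the lower bound, and (a) gives the upper bound.
\end{proof}

\section{Exact Asymptotics}\label{sec5}
In this section $\rho$ is regular, Assumption~\ref{a2} holds, and so does the following non-lattice condition. Its part (b) implies Assumption~\ref{a3}.

\begin{assumption}\label{a4}
(a) Either there is an interval of positive length on which $P(d\theta,\xr\mid x,a,b)\ge c\,d\theta$ for all $x,a,b$, or all sojourn times equal $1$ and the horizons are integers.\\
(b) For no $(x,a,b)$ is the set $\{r(x,y,a,b):y\in E_Y\}$ contained in an arithmetic progression.
\end{assumption}

A \emph{renewal history} is a nonempty history $i$ that ends at $\xr$. At such a history, $\mu_i$ is the product of $\nu$ and a measure on $\R$, and $\log Z_\gamma(i)=L_i(\gamma)+t_iH(\gamma)$. For any continuation $u$, the quantities $\ell_u=L_{iu}-L_i$, $m^\gamma_{iu}$ and $Z_\gamma(iu)/Z_\gamma(i)$ do not depend on $i$. An \emph{excursion} $\omega$ is a continuation up to the first return to $\xr$. It has $n(\omega)$ transitions and duration $\tau(\omega)$. Its proper initial segments, including the empty one, are called \emph{nodes}.

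For a node $u$, the matrix
\[
\mathbf A(u)=\Big(\int\frac{Z_{\gs}(iue)}{Z_{\gs}(iu)}\,dP\Big)_{a,b}
\]
has value $1$. Choose an optimal pair $(\alpha_u,\beta_u)$ measurably, and draw the next transition from the probability law $\alpha_u(a)\beta_u(b)[Z_{\gs}(iue)/Z_{\gs}(iu)]\,dP$. This defines a law $\QQ^*$ on excursions, with expectation $\E^*$, under which $n(\omega)$ has a geometric tail. Put $D(\omega)=\ell_\omega'(\gs)+\rho\tau(\omega)$ and
\[
\sigma^2=\frac{\E^*[D^2]}{\E^*\tau},\qquad v=\frac{\E^*[\ell''_\omega(\gs)]}{\E^*\tau}>0 .
\]
Here $D$ and $\ell''_\omega(\gs)$ are the tilted conditional mean and variance, given the observations, of $\rho\tau$ minus the reward of the excursion. So $\sigma^2$ is the observed variance per unit time, and $v$ is the hidden one.

\begin{definition}\label{nondeg}
A regular $\rho$ is \emph{nondegenerate} if\\
(i) $\QQ^*$-almost surely, $\mathbf A(u)$ has a unique optimal pair at every node $u$ of the excursion;\\
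(ii) $g(p)=H''p^2/2+o(p^2)$ for some number $H''$, which is positive by regularity.
\end{definition}

The following verification condition involves only the matrix games at $\gs$.

\begin{proposition}\label{prop}
If every matrix in the closure of $\{\mathbf A(u):u\text{ a node}\}$ has a unique optimal pair, then $H$ is $C^2$ near $\gs$, and $\rho$ is nondegenerate.
\end{proposition}
\begin{proof}
Suppose that a positive matrix has a unique optimal pair. Then the two supports determine a nonsingular square submatrix $\mathbf A_0$, and all other actions are strictly worse \citep{bks}. Nearby, the value equals $1/(\mathbf1^\top\mathbf A_0^{-1}\mathbf1)$. Thus $\val$ is smooth near the compact set in the statement, with derivative $\mathbf B\mapsto\alpha_u\mathbf B\beta_u$ at $\mathbf A(u)$.

Let $\mathcal H$ be the Banach space of bounded Borel functions $h$ on nodes with $h(\emptyset)=0$, and set $h(ue)=0$ if $e$ ends at $\xr$. The function $h_\gamma(u)=\log\varphi_\gamma(x_{iu},m_{iu}^\gamma)$ belongs to $\mathcal H$ and is norm continuous in $\gamma$. The pair $(z,h)=(H(\gamma),h_\gamma)$ solves
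\[
\log\val\int\exp\big(\ell_{ue}(\gamma)-\ell_u(\gamma)-z\theta+h(ue)-h(u)\big)\,dP=0\quad\text{for all nodes }u .
\]
By Lemma~\ref{filter}(a), the left side is a $C^2$ map of $(\gamma,z,h)$, near the solution at $\gs$, into the bounded Borel functions on nodes. Its derivative in $(z,h)$ at that solution is $(z,h)\mapsto\mathcal Kh-h-z\bar\theta$. Here $\mathcal K$ is the one-step kernel of $\QQ^*$ killed at $\xr$, and $\bar\theta(u)\ge\theta_-$ is the mean sojourn time. We have $\|\mathcal K\|<1$ by \eqref{doeblin}. For a given bounded $f$, the equation $\mathcal Kh-h-z\bar\theta=f$ means that $h=-(1-\mathcal K)^{-1}(f+z\bar\theta)$, and exactly one $z$ gives $h(\emptyset)=0$. The derivative is therefore invertible, and the implicit function theorem applies.
\end{proof}

We need three more lemmas. The first two give the value near the deadline.

\begin{lemma}\label{ren}
There is $w>0$ such that $e^{-tH(\gs)}W_{\gs}(t,x,m)/\varphi_{\gs}(x,m)\to w$ as $t\to\infty$, uniformly in $(x,m)$.
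\end{lemma}
\begin{proof}
Call this ratio $h(t,x,m)$; it lies in $[c,C]$. Consider the first case of Assumption~\ref{a4}(a), and let $U_1,U_2,\dots$ be independent and uniform on the interval given there. By Lemma~\ref{avg} and \eqref{doeblin}, $h(t,x,m)$ is an average of values of $h$ at times in $[t-\theta_+,t-\theta_-]$. This average gives weight at least $c$ to $\E h(t-U_1,\xr,\nu)$.

Hence the supremum of $h$ over the time window $[k-\theta_+,k]$ decreases to a limit $\overline h$ as $k\to\infty$, and the infimum increases to a limit $\underline h$. Choose times $t_k,t_k'$ in the window at which they are attained up to $o(1)$. Iterating the average $j$ times gives
\[
\overline h\le c^j\,\E h(t_k-U_1-\dots-U_j,\xr,\nu)+(1-c^j)\overline h+o(1).
\]
So this expectation tends to $\overline h$. Likewise the expectation with $t_k'$ tends to $\underline h$. For $j$ large, the laws of the two time arguments are within total variation distance $1/2$, uniformly in $k$. Thus $\overline h-\underline h\le(\overline h-\underline h)/2$, and the two limits agree. In discrete time, use the window $\{k\}$, $U_1=1$ and $j=1$.
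\end{proof}

From now on let $N=\lceil\log^2T\rceil$, $s_i=L_i''(\gs)$ and $\kappa=w/(\gs\sqrt{2\pi})$. By Assumption~\ref{a4}(b), $d_i\ge(T-t_i)/\theta_+-1$. For large $T$, Lemma~\ref{filter} then gives
\begin{equation}\label{curv}
L_i''+t_i\asymp T,\qquad |L_i'''|\le CT .
\end{equation}

\begin{lemma}\label{term}
Uniformly over renewal histories with $\theta_+N\le t_i\le2\theta_+N$ and over $|\gamma-\gs|\le T^{-1/3}$,
\[
V(i)\le(\kappa+o(1))\,s_i^{-1/2}e^{L_i(\gamma)+t_iH(\gs)} .
\]
If also $|L_i'(\gamma)|\le CN$, this holds with equality.
\end{lemma}
\begin{proof}
We use the Fourier proof of the local limit theorem \citep[Chapter 10]{breiman}, along an arbitrary sequence of such $(T,i,\gamma)$ with $T\to\infty$. By \eqref{curv}, the moment generating function of $(\Lambda-L_i'(\gamma))/\sqrt{s_i}$ under $\widetilde\PP$ tends to that of the standard normal law.

Fix $\xi_0>0$. If $Y$ takes each value with probability at least $c$, Assumption~\ref{a4}(b) and compactness give $|\E e^{\mathrm i\xi r_e(Y)}|\le1-c'\xi^2$ for $|\xi|\le\xi_0$, with $c'=c'(\xi_0)>0$. Conditioning as in Lemma~\ref{filter}, we get $|\widetilde\E e^{\mathrm i\xi\Lambda}|\le e^{-c''T\xi^2}$ for $|\xi|\le\xi_0$. Fourier inversion and dominated convergence now give
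\[
\sup_u\Big|\sqrt{2\pi s_i}\;\widetilde\E f(\Lambda-u)-e^{-(u-L_i'(\gamma))^2/(2s_i)}\int f\Big|\to0
\]
for every continuous integrable $f$ whose Fourier transform has compact support. The function $e^{-\gamma z}\II_{\{z\ge0\}}$ lies between two such functions whose integrals are arbitrarily close, and one pair serves for all $\gamma$ near enough to $\gs$. Hence, uniformly in $u$,
\[
\mu_i\big(E_Y\times[u,\infty)\big)=\frac{e^{L_i(\gamma)-\gamma u}}{\gs\sqrt{2\pi s_i}}\Big(e^{-(u-L_i'(\gamma))^2/(2s_i)}+o(1)\Big).
\]
Since $\mu_i$ is a product, $V(i)$ is the value of the game started from $(\xr,\nu)$ whose payoff is the left side at $u=R_{t_i}=O(N)$. The last bracket is at most $1+o(1)$, and it equals $1+o(1)$ if $|L_i'(\gamma)|\le CN$. Finally, $W_\gamma(t_i,\xr,\nu)=(w+o(1))e^{t_iH(\gs)}$ by Lemma~\ref{ren}, because $t_i|\gamma-\gs|\to0$.
\end{proof}

A \emph{block} from a history $i$ is a continuation up to the next arrival at $\xr$, if this takes at most $N$ transitions, and it is then called \emph{complete}. Otherwise the block consists of the first $N$ transitions and is called \emph{cut}. For a payoff $\Psi$ on blocks, let $\cB\Psi(i)$ be the result of applying $\cS$ backward through the block.

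\begin{lemma}\label{lin}
(a) For any history $i$ and bounded Borel $h\ge0$ on blocks, $\cB(Z_\gamma h)(i)=Z_\gamma(i)\,\E^\QQ h$ for some law $\QQ$ under which $\QQ(n>k)\le(1-c)^k$ and the cut blocks have probability $o(T^{-2})$.\\
(b) Let Definition~\ref{nondeg}(i) hold, and let $\gamma_T\to\gs$. Suppose that $0\le h_T\le T$ on cut blocks and $h_T=1+f_T/T$ on complete blocks, where $|f_T(\omega)|\le Cn(\omega)^2$ and $f_T\to f$ pointwise. Then, at renewal histories,
\[
T\Big(\frac{\cB(Z_{\gamma_T}h_T)(i)}{Z_{\gamma_T}(i)}-1\Big)\longrightarrow\E^*f .
\]
\end{lemma}
\begin{proof}
(a) At each intermediate continuation $u$, let $h(u)$ be the continuation value of the payoff $Z_\gamma h$ divided by $Z_\gamma(iu)$. Lemma~\ref{avg} gives a one-step law $\QQ_u$ with $h(u)=\E^{\QQ_u}h(ue)$. Let $\QQ$ be the law generated by these kernels. Each $\QQ_u$ gives $\xr$ probability at least $c$, and $(1-c)^N=o(T^{-2})$.

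(b) Let $\QQ^T$ be this law for $h_T$. The left side equals $\E^{\QQ^T}[f_T;\ \omega\text{ complete}]+o(1)$. The same representation, started at $u$, shows that $h_T(u)\to1$ uniformly over continuations of bounded length. At a fixed node $u$, both matrices of Lemma~\ref{avg}, divided by $Z_{\gamma_T}(iu)$, therefore converge to $\mathbf A(u)$. If $\mathbf A(u)$ has a unique optimal pair, their optimal mixed actions converge to $(\alpha_u,\beta_u)$.

Take densities with respect to the products of $P$ and counting measure on the actions. We have shown that the density of $\QQ^T$ converges to that of $\QQ^*$ at $\QQ^*$-almost every excursion. By Scheff\'e's lemma, $\QQ^T\to\QQ^*$ in total variation. The uniform geometric tails and dominated convergence finish the proof.
\end{proof}

\begin{theorem}\label{thm3}
Let Assumptions~\ref{a1}, \ref{a2} and \ref{a4} hold, and let $\rho$ be nondegenerate. As $T\to\infty$,
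\begin{equation}\label{main}
V_T(\rho)\sim\frac1{\gs\sqrt{2\pi vT}}\Big(\frac v{H''}\Big)^{\sigma^2/(2(H''-v))}\;e^{\gs\rho T}\,W_{\gs}(T,x_0,Q_0),
\end{equation}
where the power is read as $e^{-\sigma^2/(2v)}$ if $H''=v$. Moreover,
\[
e^{\gs\rho T}W_{\gs}(T,x_0,Q_0)\sim w\,\varphi_{\gs}(x_0,Q_0)\,e^{-TI(\rho)} .
\]
\end{theorem}
\begin{proof}
The last assertion is Lemma~\ref{ren}; its right side equals $wZ_{\gs}(\emptyset)$.

\emph{Step 1: the barriers.} Fix $\epsilon\in(0,H'')$. Let $\hH^-$ on $[0,\Gamma]$ be given by Lemma~\ref{minor} with $c_0=H''-\epsilon$, and let $G_i$, $\gamma_i$ be as in that lemma. Let $\hH^+(\gamma)=H(\gs)-\rho p+(H''+\epsilon)p^2/2$, on a closed interval about $\gs$ so small that $\hH^+\ge H+\epsilon p^2/4$ there. On these two intervals put
\[
F_i^\pm(\gamma)=L_i(\gamma)+t_i\hH^\pm(\gamma)\pm\eta Tp^2 .
\]
Define also
\[
U^\pm(t,s)=-\frac12\log(s+vt)-\frac{\sigma^2}2\int_0^t\frac{du}{s+v(t-u)+(H''\pm\epsilon)u\pm2\eta T}\pm\frac{\epsilon t}T .
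\]
By \eqref{curv} we can fix $\eta\in(0,\epsilon)$ so small that every $F_i^\pm$ is $cT$-convex, and that the denominator is at least $cT$ on a convex region containing all the points $(t_i,s_i)$. On this region $U^\pm=-\frac12\log T+O(1)$, and the first and second derivatives of $U^\pm$ are $O(T^{-1})$ and $O(T^{-2})$. Differentiation gives
\begin{equation}\label{pde}
U_t^\pm-vU_s^\pm=-\frac{\sigma^2}{2S^\pm}\pm\frac\epsilon T,\qquad S^\pm:=s+(H''\pm\epsilon)t\pm2\eta T .
\end{equation}
For a renewal history made of complete blocks, set
\[
\Psi^\pm(i)=\exp\big(\min F_i^\pm+U^\pm(t_i,s_i)\big).
\]
Let $\hat\gamma$ be the minimizer of $F_i^\pm$, and call $i$ \emph{central} if $|\hat\gamma-\gs|\le T^{-1/3}$. Stop at the first such renewal history with $t_i\le2\theta_+N$. For the lower sign, stop also at the first one with $\gamma_i\ge\Gamma-1$. On stopping we have $t_i\ge\theta_+N$. For the lower sign we also have $\gamma_i<\Gamma$, since $\gamma_i$ moves by $O(N/T)$ in a block.

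\emph{Step 2: stopped histories.} We claim that on stopping, uniformly,
\begin{equation}\label{stop}
V\le(\kappa+o(1))\Psi^+,\qquad V\ge(\kappa-o(1))\Psi^- .
\end{equation}
At a central history, the first inequality is Lemma~\ref{term} with $\gamma=\hat\gamma$. At any other, \eqref{Z} gives $V(i)\le C\exp(\min F_i^+-\eta T^{1/3})=o(\Psi^+(i))$.

For the second inequality use $\min F_i^-\le G_i(\gamma_i)-\eta T(\gamma_i-\gs)^2$. If $|\gamma_i-\gs|>T^{-1/3}$, Lemma~\ref{minor}(b) gives $V(i)/\Psi^-(i)\ge c\exp(\eta T^{1/3}-CN)\to\infty$. Otherwise $t_i\le2\theta_+N$ and $L_i'(\gamma_i)=-t_i(\hH^-)'(\gamma_i)=O(N)$, so the equality in Lemma~\ref{term} applies with $\gamma=\gamma_i$.

\emph{Step 3: one block.} Let $i$ be an unstopped renewal history. For a cut block $\omega$, put
\[
\Psi^-(i\omega)=0,\qquad \Psi^+(i\omega)=T\,\Psi^+(i)\,Z_{\hat\gamma}(i\omega)/Z_{\hat\gamma}(i),
\]
and stop there as well. Since $Z_{\hat\gamma}(i)\le C\sqrt T\,\Psi^+(i)$, the inequalities \eqref{stop} hold at $i\omega$ by \eqref{Z}. We claim that, for all large $T$ and all such $i$,
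\begin{equation}\label{sub}
\cB\Psi^+(i)\le\Psi^+(i),\qquad\cB\Psi^-(i)\ge\Psi^-(i).
\end{equation}
For a complete block we can write
\[
\frac{\Psi^\pm(i\omega)}{\Psi^\pm(i)}=\frac{Z_{\hat\gamma}(i\omega)}{Z_{\hat\gamma}(i)}\cdot e^{\tau(H-\hH^\pm)(\hat\gamma)}\cdot\Big(1+\frac{f_T(\omega)}T\Big),
\]
where
\[
\log\Big(1+\frac{f_T(\omega)}T\Big)=\big[\min F^\pm_{i\omega}-F^\pm_{i\omega}(\hat\gamma)\big]+U^\pm\big(t_i-\tau,s_i+\ell_\omega''(\gs)\big)-U^\pm(t_i,s_i).
\]
Lemmas~\ref{filter}(a) and \ref{stab} give $|f_T(\omega)|\le Cn(\omega)^2\le CN^2$. The middle factor is at most $1$ for the upper sign and at least $1$ for the lower sign. If $i$ is not central, its logarithm has absolute value at least $cT^{-2/3}$. This dominates $N^2/T$ and the contribution $o(1/T)$ of the cut blocks, so \eqref{sub} follows from Lemma~\ref{lin}(a).

Suppose that \eqref{sub} fails along a sequence of central histories with $T\to\infty$. Pass to a subsequence on which $(t_i/T,s_i/T)$ converges, and evaluate $S^\pm$ and the derivatives of $U^\pm$ at $(t_i,s_i)$. We have $(F_i^\pm)'(\hat\gamma)=0$, and \eqref{curv} gives $(F_i^\pm)''=S^\pm+o(T)$ for $|p|\le2T^{-1/3}$. For a fixed excursion $\omega$, the derivative of $F^\pm_{i\omega}-F^\pm_i=\ell_\omega-\tau\hH^\pm$ is $D(\omega)+o(1)$ on this interval, and the minimizer moves by $O(1/T)$. Hence
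\[
\min F^\pm_{i\omega}-F^\pm_{i\omega}(\hat\gamma)=-\frac{D(\omega)^2}{2S^\pm}+o(1/T).
\]
So $f_T$ converges pointwise to
\[
f=\lim T\Big(-\frac{D^2}{2S^\pm}-\tau U^\pm_t+\ell''_\omega(\gs)U^\pm_s\Big).
\]
By \eqref{pde} and the definitions of $\sigma^2$ and $v$, we have $\E^*f=\mp\epsilon\,\E^*\tau$. Drop the middle factor and apply Lemma~\ref{lin}(b). This gives \eqref{sub} for large $T$ in the subsequence, a contradiction.

By the comparison principle, \eqref{stop} therefore holds at the end of every complete first block.

\emph{Step 4: the first block.} The function $F^\pm_\emptyset$ is minimized at $\gs$. For a complete first block $\omega$, Lemma~\ref{stab} gives $\min F_\omega^\pm=\log Z_{\gs}(\omega)+O(N^2/T)$, and so
\[
\Psi^\pm(\omega)=(1+o(1))\,e^{U^\pm(T,0)}Z_{\gs}(\omega).
\]
On a cut first block, $0\le V\le CZ_{\gs}$. Lemma~\ref{lin}(a) now yields
\[
(\kappa-o(1))\,e^{U^-(T,0)}Z_{\gs}(\emptyset)\le V_T(\rho)\le(\kappa+o(1))\,e^{U^+(T,0)}Z_{\gs}(\emptyset).
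\]
The numbers $U^\pm(T,0)+\frac12\log(vT)$ do not depend on $T$. As $\epsilon\to0$, both tend to
\[
-\frac{\sigma^2}2\int_0^1\frac{du}{v(1-u)+H''u}=\frac{\sigma^2}{2(H''-v)}\log\frac v{H''} ,
\]
the left side being $-\sigma^2/(2v)$ when $H''=v$. This proves \eqref{main}.
\end{proof}

If the players have no choices, then $\E^Pe^{\ell_\omega(\gamma)-H(\gamma)\tau}=1$ for all $\gamma$. Differentiating twice gives $H''=\sigma^2+v$, and the factor in \eqref{main} reduces to the classical $1/(\gs\sqrt{2\pi H''T})$.

\section{Examples}\label{sec6}
In all three examples the sojourn times equal $1$, $Q_0$ is uniform and $z=e^{-\gamma}$. The goals are chosen so that $\gs=\log2$.

\begin{example}[A nonclassical constant]
There is one observed state. The unobserved states are independent and uniform on $\{0,1,\sqrt2\}$. The reward is $r_0(a,b)+\eta y$, where $\eta>0$ and $r_0=\left(\begin{smallmatrix}1&0\\0&2\end{smallmatrix}\right)$. The matrix $(z^{r_0(a,b)})$ has value $(1+z+z^2)/(2+z)$, and for $z<1$ each player has the unique optimal mixed action $(1+z,1)/(2+z)$. Thus $W_\gamma(T,x_0,Q_0)=e^{TH(\gamma)}$, where
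\[
H=H_0+H_1,\qquad H_0(\gamma)=\log\frac{1+z+z^2}{2+z},\qquad H_1(\gamma)=\log\E e^{-\gamma\eta Y}.
\]
Both terms are strictly convex, since
\[
H_0''=\frac{z(2+16z+15z^2+4z^3-z^4)}{(1+z+z^2)^2(2+z)^2}>0 .
\]
So $\rho=-H'(\log2)$ is nondegenerate. Under $\QQ^*$, the reward $r_0$ equals $0,1,2$ with probabilities $24/35$, $9/35$, $2/35$. Hence $\sigma^2=426/1225$, while $v=H_1''(\log2)$ and $H''-v=454/1225$. Theorem~\ref{thm3} gives
\[
V_T(\rho)\sim\Big(\frac v{H''}\Big)^{213/454}\frac{e^{-TI(\rho)}}{\log2\,\sqrt{2\pi vT}} .
\]
The ratio of this expression to \eqref{classical} is $(H''/v)^{7/227}$, which tends to infinity as $\eta\to0$.
\end{example}

The other two examples use the laws
\[
p_j=(10+j,\ 10-3j,\ 10+2j)/30\quad\text{on }\{0,1,2\},\qquad j=-3,\dots,3 .
\]
The generating function of $p_j$ is $\phi(z)+j\psi(z)$, where $\phi(z)=(1+z+z^2)/3$ and $\psi(z)=(1-z)(1-2z)/30$. At $z=1/2$ it equals $7/12$ for every $j$, and the law proportional to $2^{-x}p_j(x)$ has mean $(20-j)/35$.

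\begin{example}[Observed rewards]\label{ex2}
Let $E_Y$ be a singleton, $E_X=\{0,1,2\}$ and $r=x$. Player 1 has one action. Player 2 chooses $b=\pm1$, and the next state has law $p_b$. Assumptions~\ref{a1} and \ref{a2} hold, but Assumption~\ref{a3} fails. Here $H=\log(\phi+|\psi|)$ is convex with a corner at $\log2$, so every $\rho\in(19/35,21/35)$ is regular with $\gs=\log2$.

Tilt each transition by $2^{-x'}$. The increment $\rho-x'$ then has a nonzero mean with the sign of $b$. Player 2 can thus give the process $\rho n-R_n$, which has bounded steps, a drift of size at least $c$ toward a fixed level $K$. For small $\epsilon>0$, the tilted expectation of $\exp(\epsilon|\rho n-R_n-K|)$ is eventually at most a constant that does not depend on $K$. So for a large $K$ and all large $T$, the event $\{0\le\rho T-R_T\le2K\}$ has tilted probability at least $1/2$. Undoing the tilt gives $V_T(\rho)\ge c(7/12)^T2^{\rho T}$. With \eqref{Z}, we get
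\[
V_T(\rho)\asymp e^{-TI(\rho)}\qquad\text{for all }\rho\in(19/35,21/35).
\]
\end{example}

\begin{example}[No visible renewal]\label{ex3}
There is one observed state, the actions are $a,b=\pm1$, and $s\in\{1,2\}$ is a parameter. The unobserved state $y=(y^1,y^2)$ is drawn afresh at each stage, with independent components. The component $y^1\in\{\pm1\}$ equals the previous action of player 2 with probability $2/3$, and $y^2$ is uniform on $30$ points. The reward is $\II_{\{y^1\ne b\}}$ plus a function of $(y^2,a,b)$ with law $p_{a+sb}$. Assumptions~\ref{a1} and \ref{a3} hold. Assumption~\ref{a2} fails, because the law of the new state depends on $b$.

The indicator has generating function $(2+z)/3$ if player 2 repeats the previous action, and the smaller one $(1+2z)/3$ after a switch. Under the exponential criterion, the constant actions $a=-\sgn\psi$ and $b=\sgn\psi$, with $\sgn0=1$, therefore guarantee the same growth rate:
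\[
H=\log\frac{2+z}3+\log\big(\phi+(s-1)|\psi|\big).
\]
For $s=1$, the function $H$ is analytic with $H''>0$, and $\rho=27/35$ is regular. For $s=2$, it is convex with a corner, and every $\rho\in(26/35,28/35)$ is regular. In both cases $\gs=\log2$. We show that
\begin{align}
V_T(\rho)&\le Ce^{-cT^{1/3}}e^{-TI(\rho)}&&(s=1,\ \rho=27/35),\label{e1}\\
V_T(\rho)&\le CT^{-1/2-c}\,e^{-TI(\rho)}&&(s=2,\ 26/35<\rho<28/35).\label{e2}
\end{align}

Consider a history $i$ of $T$ stages in which player 2 switches $k$ times. Put $\varrho=35\rho-27$ and $\zeta_n=\sum_{l\le n}(a_l+sb_l+\varrho)$. Given $i$, the stage rewards are independent, and
\[
L_i(\gs)=-TI(\rho)-k\log\tfrac54+O(1),\qquad L_i'(\gs)=\zeta_T/35+O(k+1),\qquad L_i''\le CT .
\]
Apply \eqref{tail} at $\gamma=\gs-\epsilon L_i'(\gs)/T$ with a small fixed $\epsilon$. Since $k\le T$, the conditional risk is at most
\begin{equation}\label{e3}
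CT^{-1/2}\exp\big(-TI(\rho)-ck-c\,\zeta_T^2/T\big).
\end{equation}

For $s=1$, let player 1 copy the previous action of player 2 until $|\zeta_n|\ge T^{2/3}/2$, and play $\sgn\zeta_n$ from then on. In the second phase $|\zeta_n|$ cannot decrease. If $k+1\le T^{1/3}$, player 2 has a run of at least $T^{2/3}$ equal actions. Copying throughout this run would move $\zeta$ by at least $2(T^{2/3}-1)$, so the second phase is reached. In every case $k+\zeta_T^2/T\ge cT^{1/3}$, and \eqref{e3} gives \eqref{e1}.

For $s=2$, put $\chi_n=\zeta_n+(T-n)(2b_n+\varrho)$, and let player 1 choose $a_{n+1}=\sgn\chi_n$. Then $|\chi_n|$ increases by $1$ at each stage without a switch. If a run occupies the stages $n+1,\dots,n'$, we have $|\chi_{n'}|\ge n'-n-1$ and $|\zeta_T-\chi_{n'}|\le5(T-n')$. Hence
\[
T-n\le|\zeta_T|+1+6(T-n').
\]
Iterating over the $k+1$ runs gives $T\le6^{k+1}(|\zeta_T|+1)$. So either $|\zeta_T|\ge T^{2/3}$ or $k\ge c\log T$, and \eqref{e3} gives \eqref{e2}.
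\end{example}

\section{Conclusion}\label{sec7}
For finite POSMGs satisfying Assumption~\ref{a1}, the exponential criterion determines the decay rate of the risk probability. With a visible renewal and a hidden reward, it determines the risk up to a constant factor for almost every goal in the large deviation range, and its finite-dimensional filter suffices for player 1 to attain that order. In the non-lattice, nondegenerate case, the constant depends on how the variance is divided between what the players see and what they do not.

Several questions remain. Without Assumption~\ref{a2}, the proof of Theorem~\ref{thm1} shows that the correction to $e^{-TI(\rho)}$ at a regular goal is no smaller than $e^{-CT^{2/3}}$, while Example~\ref{ex3} shows that it can be as small as $e^{-cT^{1/3}}$. We do not know the worst exponent. Our results also leave open the order at goals that are not regular, and the case of unbounded sojourn times, where a single long sojourn may cause the shortfall.

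\end{document}
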